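# Cut conditions for distributed Nash equilibrium computation in multi-group resource allocation games over bandwidth-limited digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for multi-group resource allocation games (RAGs) send an estimate of the whole decision profile over every link in every round. This paper asks how many real numbers each link of a given digraph has to carry. For smooth, strongly monotone games with $n$ agents in $N$ groups, a cut condition is proved necessary for the linear convergence of differentiable time-invariant first-order algorithms started from rest. A coded consensus algorithm, which keeps the balance in every round, shows that the condition is also sufficient if there is one group, if a minimum cut consists of the links entering one agent, or if each intra-group link carries at least $n-N$ numbers. In the first two cases, the exact requirement is that every cut carry at least $n-N$ numbers. In general, the condition suffices after each intra-group link is widened by the group size minus one, and it can fail to suffice without widening. For deterministic time-varying algorithms with continuous messages and unlimited memory, a lower bound on the number of rounds is derived from Gromov's waist inequality. For a fixed condition number of at least three, one group, and at most $2^n$ gradient evaluations per agent and round, this bound is attained within a constant factor on every strongly connected digraph.

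*Keywords:* Distributed resource allocation; Directed graph; Hard balance constraint; Nash equilibrium seeking; Communication complexity; Network coding

## 1. Introduction

In distributed resource allocation (DRA) among competing groups, the cost of an agent may depend on decisions that it cannot observe. The usual remedy is to let each agent estimate the entire decision profile and share this estimate with its neighbors (Meng & Li, 2023; Pavel, 2020; Ye & Hu, 2017). Messages then grow with the size of the game.

Zhou et al. (2026) solved the multi-group RAG over general digraphs. Their algorithms converge linearly to the Nash equilibrium (NE) and meet the hard balance constraint, which requires supply to equal demand in every round. Their reduced-order algorithm sends $n+1$ numbers on each inter-group link and $n+n_i+2$ numbers on each link inside a group of size $n_i$. They observe that their design needs all of these signals, and they identify the communication burden as a significant concern. This leaves a basic question open: how much of the burden belongs to the problem itself?

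Several methods reduce communication. Estimates can be omitted when the costs are sparsely coupled (Bianchi & Grammatico, 2024). In consensus optimization over balanced digraphs, one vector per link is enough (Kia, Cortés, & Martínez, 2015). Time-varying compression and quantization shorten messages further (Ren et al., 2026; Wang, Ren, Yuan, & Shi, 2025). Closest to the present design is the work of Zhu, Lin, Liu, and Morse (2023), who study consensus when neighbors exchange fixed linear functions of their states and solve several special cases.

Existing lower bounds count bits (Tsitsiklis & Luo, 1987), count real messages in exact finite-dimensional computations (Abelson, 1980), or restrict how iterates are formed (Huang, Chen, Yin, & Yuan, 2022; Scaman et al., 2017). Cut conditions characterize multicast (Ahlswede, Cai, Li, & Yeung, 2000; Koetter & Médard, 2003) and have been connected with decentralized stabilization (Park & Sahai, 2013). NE computation requires more than multicast, because the same links must collect sums of gradients and distribute decisions at the same time.

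This paper makes three contributions for smooth, strongly monotone RAGs.

(i) A cut condition is proved necessary for linearly convergent stationary algorithms, as defined in Section 2.3. This class allows nonlinear updates and contains both algorithms of Zhou et al. (2026).

(ii) A stationary algorithm is designed that works whenever every cut carries $n-N$ numbers. This threshold is exact for one group, and for any number of groups when a minimum cut consists of the links entering one agent. In these cases, gradient tracking and hard balance cost no bandwidth. The proofs also give exact conditions on every strongly connected digraph for consensus optimization and for games of individual players.

(iii) For deterministic continuous algorithms, the number of rounds per digit of accuracy is bounded below by a routing time $\tau$ of the network, up to a logarithmic factor that disappears for large groups. For a fixed condition number, $O(\tau)$ rounds per digit suffice if there is one group or the widths are symmetric.

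Section 2 formulates the problem. Sections 3 and 4 treat stationary and time-varying algorithms. Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

**Notation.** The symbols $\mathbf 1_n$, $I_n$, $\otimes$ and $\|\cdot\|$ denote the all-ones vector, the identity matrix, the Kronecker product and the Euclidean norm. Vectors are stacked by $\mathrm{col}(\cdot)$. The open ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$.

## 2. Problem statement

The set $\mathcal V$ of $n$ agents is partitioned into groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_i\ge2$. Put
$$d_i=n_i-1,\qquad d=\sum_i d_i=n-N.$$
In a formula concerning agent $v$, the index $i$ denotes its group.

### 2.1. Communication topology and link widths

The agents communicate over a digraph $\mathcal G$, and $\mathcal G_i$ is the subgraph induced by $\mathcal V_i$.

**Assumption 1.** The digraphs $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ are strongly connected.

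Each link $(u,v)$ has a positive integer *width* $c_{uv}$, the number of reals that it carries per round. A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its capacity and its demand are
$$c(S)=\sum_{u\notin S,\ v\in S}c_{uv},\qquad \delta(S)=\sum_{i:\ \mathcal V_i\not\subseteq S}d_i .$$
The *cut condition* is
$$c(S)\ge\delta(S)\quad\text{for every cut }S. \tag{1}$$

### 2.2. RAG

The initial allocation is assumed to be known to all agents and is taken as the origin. Thus $x_v\in\mathbb R$ is the change in the resource held by agent $v$. Write $\boldsymbol x_i=\mathrm{col}(x_v)_{v\in\mathcal V_i}$ and $\boldsymbol x=\mathrm{col}(\boldsymbol x_1,\dots,\boldsymbol x_N)$. Group $i$ solves
$$\min_{\boldsymbol x_i}\ \sum_{v\in\mathcal V_i}f_v(\boldsymbol x)\quad\text{s.t.}\quad \mathbf 1_{n_i}^{\mathrm T}\boldsymbol x_i=0, \tag{2}$$
where $f_v$ is private to agent $v$. The balanced profiles form a subspace $\Omega$ of dimension $d$, with orthogonal projector $\Pi$. Define
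$$g_v=\frac{\partial f_v}{\partial\boldsymbol x_i},\qquad \mathbf P=\mathrm{col}\Big(\sum_{v\in\mathcal V_1}g_v,\dots,\sum_{v\in\mathcal V_N}g_v\Big).$$
Fix constants $0<\mu<\ell$.

**Assumption 2.** Each $f_v$ is convex and continuously differentiable in $\boldsymbol x_i$, and $g_v$ is $\ell$-Lipschitz. On $\Omega$, the map $\mathbf P$ is $\ell$-Lipschitz and $\mu$-strongly monotone.

Let $\Gamma$ be the class of these games. Each has a unique NE $\boldsymbol x^*\in\Omega$, characterized by $\Pi\mathbf P(\boldsymbol x^*)=0$.

### 2.3. Design objective and constraint

**Definition 1.** In round $k=0,1,\dots$ of a *distributed algorithm*, each agent $v$ does the following.

1. It evaluates $g_v$ at $r\ge1$ successive *query points* in $\mathbb R^n$.
2. It sends $c_{vu}$ reals to each out-neighbor $u$ and receives its incoming messages.
3. It outputs $x_v(k)$.

Every query point, message and output is a continuous function of the gradient values and messages that the agent has obtained so far. These functions may depend on $k$, $\mu$, $\ell$ and the whole network, but not on the costs. The *hard balance constraint* is $\boldsymbol x(k)\in\Omega$ for all $k$.

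Continuity prevents an agent from packing several reals into one by interleaving their digits.

**Definition 2.** An algorithm is *stationary* if earlier rounds enter only through local states $w_v(k)\in\mathbb R^{o_v}$ with $w_v(0)=0$, and if the maps producing queries, messages, outputs and next states are independent of $k$, vanish at the origin, and are differentiable there. The number $o_v$ is the *order* of agent $v$. Such an algorithm *converges linearly* if there are $C$ and $\gamma\in(0,1)$ such that
$$\|w(k+1)-w(k)\|+\|\boldsymbol x(k)-\boldsymbol x^*\|\le C\gamma^k\sum_v\|g_v(0)\| \tag{3}$$
for all $k$ and all games in $\Gamma$.

Both algorithms of Zhou et al. (2026) are stationary when their estimates start at zero. For the second one, the tracker minus the current local gradient serves as a state.

## 3. Stationary DRA algorithm for RAG

### 3.1. Algorithm design

Regard a link of width $c$ as $c$ parallel *channels*, each carrying one real. In each $\mathcal G_i$, choose $d_i$ channels that form a spanning tree when directions are ignored. Let $\mathcal T$ be the set of all $d$ chosen channels, numbered group by group.

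Let $J_i$ be the incidence matrix of the $i$th tree, with $+1$ at heads and $-1$ at tails. Then $J=\mathrm{diag}\{J_1,\dots,J_N\}$ maps $\mathbb R^d$ bijectively onto $\Omega$. Let $E_i\in\mathbb R^{d\times d_i}$ embed the coordinates of group $i$, and put
$$h_v(y)=J_i^{\mathrm T}g_v(Jy).$$

A *code* assigns vectors $a_e,b_e\in\mathbb R^d$ to each channel $e$. Its Laplacian $\mathcal L$ acts on $s=\mathrm{col}(s_v)\in\mathbb R^{nd}$ by
$$(\mathcal Ls)_v=\sum_{e=(u,v)}b_ea_e^{\mathrm T}(s_v-s_u). \tag{4}$$
The code is *admissible* if the following conditions hold.

- **(C1)** On the $j$th channel of $\mathcal T$, $a_e$ is the $j$th unit vector.
- **(C2)** $(I-\mathcal L)^k\to(\mathbf 1_n\otimes I_d)U$ for some $U=[U_1\ \cdots\ U_n]$ with $d\times d$ blocks.
- **(C3)** For each $v$ there is a matrix $K_v$ with $U_vK_v=E_i$.

**Algorithm 1.** Agent $v$ stores $s_v\in\mathbb R^d$ and $p_v\in\mathbb R^{d_i}$, both initially zero. With a step size $\alpha>0$, it computes
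$$m_e(k)=a_e^{\mathrm T}s_v(k)\quad\text{for each channel $e$ leaving $v$}, \tag{5a}$$
$$x_v(k)=\sum_{e\in\mathcal T\text{ entering }v}m_e(k)-\sum_{e\in\mathcal T\text{ leaving }v}m_e(k), \tag{5b}$$
$$\nu_v(k)=\alpha\big(E_i^{\mathrm T}s_v(k)/n_i-p_v(k)-h_v(s_v(k))\big), \tag{5c}$$
$$p_v(k+1)=p_v(k)+\nu_v(k), \tag{5d}$$
$$s_v(k+1)=s_v(k)+\sum_{e\text{ entering }v}b_e\big(m_e(k)-a_e^{\mathrm T}s_v(k)\big)+K_v\nu_v(k). \tag{5e}$$
Only the scalars $m_e$ are transmitted.

**Remark 1.** Equation (5b) follows the out-Laplacian idea of Zhou et al. (2026): the receiver adds exactly what the sender subtracts. Here the transferred amount is itself a consensus message. No gradient tracker is sent either. The variable $p_v$ records the agent's own cumulative input, and $E_i^{\mathrm T}s_v$ estimates the cumulative input of its whole group.

### 3.2. Convergence analysis

The main difficulty is to obtain a code in which every agent retains influence on the consensus value. The following lemma does this with no spare capacity. It is proved in Appendix B.

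**Lemma 1.** *Suppose $c(S)\ge d$ for every cut. Select at most $d$ channels and prescribe distinct standard unit vectors as their $a_e$. This prescription extends to a code satisfying (C2) with every $U_v$ invertible.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. An admissible code exists in each of the following cases:*

*(a) $c(S)\ge d$ for every cut;*

*(b) condition (1) holds and every intra-group link has width at least $d$;*

*(c) the widths are obtained from widths satisfying (1) by adding $d_i$ on each link of $\mathcal G_i$, for every $i$.*

*For any admissible code and all sufficiently small $\alpha>0$, Algorithm 1 converges linearly and meets the hard balance constraint.*

The proof is given in Appendix C.

### 3.3. Necessity of the cut condition

**Theorem 2.** *Suppose a stationary algorithm converges linearly on $\Gamma$, with or without the hard balance constraint.*

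*(a) The cut condition (1) holds. In particular, every agent receives at least $n-N$ reals per round.*

*(b) If $r=1$, and each agent's query point and messages are functions of its state alone, then*
$$\sum_v o_v\ge(n-1)d+\sum_i n_id_i.$$

The proof is given in Appendix D. Algorithm 1 has the form required in (b), and its total order is $nd+\sum_i n_id_i$. Within that form, it exceeds the minimum by less than one scalar per agent on average.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and some cut of minimum capacity contains no entire group. Then a linearly convergent stationary algorithm exists if and only if*
$$\min_S c(S)\ge n-N.$$
*This applies whenever $N=1$ or a single agent forms a minimum cut. If instead every intra-group link has width at least $d$, such an algorithm exists if and only if (1) holds. Requiring hard balance changes neither condition.*

**Proof.** A cut containing no entire group has demand $d$. Combine Theorems 1 and 2. ∎

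The balance equations play no essential part in these cut arguments. Consider the variant in which group $i$, now of any size $n_i\ge1$, chooses an unconstrained vector in $\mathbb R^{d_i}$, with any $d_i\ge1$. Each member outputs an estimate of that vector. The proofs of Theorems 1 and 2(a) apply with $d=\sum_i d_i$, $\Pi=J=I_d$, $\mathcal T=\emptyset$ and outputs $E_i^{\mathrm T}s_v$. The cases $N=1$ and $n_i\equiv1$ give the following result.

**Corollary 2.** *On any strongly connected digraph, and under Assumption 2, a linearly convergent stationary algorithm exists*

*(a) for minimizing $\sum_v f_v$ over $\mathbb R^d$ if and only if $c(S)\ge d$ for every cut;*

*(b) for games of individual players with actions in $\mathbb R^{d_v}$ if and only if $c(S)\ge\sum_{v\notin S}d_v$ for every cut.*

**Remark 2.** The code is designed offline from the network and does not depend on the costs. Its construction uses separated gain scales, so no polynomial bound on the time constant of Algorithm 1 is claimed. Speed is the subject of the next section.

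## 4. Time-varying DRA algorithm for RAG

A time-varying algorithm can avoid (1) by sending a vector over several rounds. This section bounds how fast any such algorithm can be.

### 4.1. Algorithm design

A *routing* moves scalars along links, at most $c_{uv}$ per link and round, and may store them at agents. Define two routing times.

- $\tau$ is the least number of rounds that suffices, for any agent $v$ and any choice of members $u_i\in\mathcal V_i$, to route $d_i$ scalars from each $u_i$ to $v$ simultaneously.
- $\bar\tau$ is the least number of rounds that suffices to route $d$ scalars from any one agent to any other.

These are flow quantities in the time-expanded network (Ford & Fulkerson, 1958), and they account for both distance and width.

If $N=1$, then $\bar\tau=\tau$. If the widths are symmetric, meaning that each link has a reverse link of equal width, then $\bar\tau\le2\tau$. Indeed, a time-reversed routing distributes the $d$ scalars to the $u_i$, and a second routing collects them. Put
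$$H=\min\{2\bar\tau,\ \tau+2\max_i n_i\}.$$

**Lemma 2.** *Suppose each agent holds a vector in $\mathbb R^{d_i}$. With linear messages, all agents can learn all $N$ group sums in $H$ rounds.*

**Proof.** We use the genericity argument of Koetter and Médard (2003). Let each message be a linear combination of the sender's data, with indeterminate coefficients. Let each recipient finally form $d$ such combinations. If $d$ inputs can be routed to a recipient, the determinant of the corresponding transfer matrix is a nonzero polynomial. Finitely many such determinants can be made nonzero simultaneously.

For the bound $2\bar\tau$, fix a root. In $\bar\tau$ rounds, it can obtain $\sum_v M_vz_v$ from inputs $z_v\in\mathbb R^d$, with every $M_v$ invertible. Each agent applies $M_v^{-1}E_i$ to its vector to form $z_v$, so the root obtains the group sums. A second code delivers them to everyone in $\bar\tau$ rounds.

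For the other bound, each group adds its vectors along an in-tree of $\mathcal G_i$, pipelining the coordinates. This takes at most $2n_i$ rounds. A code then delivers the $N$ sums to everyone in $\tau$ rounds. ∎

**Algorithm 2.** All agents start from $\boldsymbol x^{(0)}=0$. During the $j$th block of $H$ rounds, each agent outputs its component of $\boldsymbol x^{(j)}$. The agents use Lemma 2 to compute $\Pi\mathbf P(\boldsymbol x^{(j)})$, and all set
$$\boldsymbol x^{(j+1)}=\boldsymbol x^{(j)}-\frac{\mu}{\ell^2}\,\Pi\mathbf P(\boldsymbol x^{(j)}).$$

### 4.2. Convergence analysis and lower bound

Algorithm 2 combines standard tools. The new part of the next theorem is the lower bound, which allows unlimited memory and arbitrary continuous encodings. Define
$$\Lambda=1+\frac{\log(rn)}{\min_i d_i}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) Algorithm 2 meets the hard balance constraint, and*
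$$\|\boldsymbol x(k)-\boldsymbol x^*\|\le(1-\mu^2/\ell^2)^{\lfloor k/H\rfloor/2}\|\boldsymbol x^*\|.$$

*(b) Let $\ell\ge3\mu$. There is an absolute constant $C$ such that, for every algorithm in Definition 1 and every $k$, some game in $\Gamma$ has $\|\boldsymbol x^*\|\le1$ and*
$$\|\boldsymbol x(k)-\boldsymbol x^*\|\ge\exp\big(-C\Lambda(1+k/\tau)\big).$$

The proof is given in Appendix E.

**Corollary 3.** *Fix $\ell/\mu\ge3$. Suppose either that $N=1$ and $r\le2^n$, or that the widths are symmetric and $\min_i d_i\ge\log(rn)$. For $\varepsilon$ below an absolute constant, the least number of rounds that guarantees error $\varepsilon$ on all games in $\Gamma$ with $\|\boldsymbol x^*\|\le1$ is*
$$\Theta\big(\tau\log(1/\varepsilon)\big),$$
*with or without hard balance. The constants do not depend on the network.*

**Proof.** In both cases $H\le4\tau$ and $\Lambda$ is bounded by an absolute constant. ∎

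The dependence on $\ell/\mu$ is not claimed to be optimal.

## 5. Examples

**Example 1 (equal widths).** Let $\lambda$ be the arc-connectivity of $\mathcal G$. A common width of $\lceil(n-N)/\lambda\rceil$ always suffices. By Corollary 1, it is the minimum for stationary algorithms if $N=1$ or if $\lambda$ equals the smallest in-degree. The minimum is therefore $1$ on a complete digraph and $\lceil(n-N)/2\rceil$ on a bidirectional ring.

The simulation of Zhou et al. (2026) has groups of sizes $3$, $5$ and $4$. Their reduced-order algorithm uses widths from $13$ to $19$. Algorithm 1 needs at most $9$.

**Example 2 (coordinates must be mixed).** Take one group of four agents on the complete digraph with unit widths. Here $d=3$ and Theorem 1(a) applies.

Suppose that, on each channel, $a_e$ and $b_e$ were multiples of the same standard unit vector. Conditions (C2) and (C3) would force the channels of each coordinate to form a strongly connected spanning subgraph. The twelve channels would then split into three directed Hamiltonian cycles. This is impossible, since two arc-disjoint Hamiltonian cycles on four vertices must be reverses of each other. See Bang-Jensen and Yeo (2004) for such decomposition problems.

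**Example 3 (the cut condition is not always sufficient).** The following obstruction is similar in spirit to those for computing linear functions over networks (Appuswamy & Franceschetti, 2014).

Take four groups of $m+1$ agents, placed at sites $A_1,A_2,A_3,B,C$. For $i\le3$, group $i$ is split between the two sites $A_j$ with $j\ne i$. Group 4 is split between $B$ and $C$.

*Wide* links, of width $d=4m$, join all agents within a site. They also lead from $C$ to every other site and from each $A_j$ to $B$. The remaining, *narrow* links are:

- one link of width $m$ from each $A_j$ to $C$;
- one link of width $2m$ from $B$ to $C$;
- for each $i\le3$, one unit link in each direction between the two parts of group $i$.

If no wide link enters a cut, its complement consists of $B$ and $q$ of the sites $A_j$. Its capacity is at least $(2+q)m$. Its demand is $m,3m,4m,4m$ for $q=0,1,2,3$. Hence (1) holds.

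Suppose a linearly convergent stationary algorithm exists, and use its linearization and the games (D.1) from Appendix D. At each site except $C$, give one agent of each group present an input $\theta_v\perp\mathbf 1$. Set the other inputs to zero. The input space has dimension $7m$.

Evaluate all transfer matrices at a real $\zeta<1$ near $1$, avoiding the finitely many points where the open-loop or closed-loop state equations are singular. Let $r_j\le m+2$ be the rank of the transfer matrix of the isolated site $A_j$, from its $2m$ inputs to its narrow outputs.

With the narrow links and the links leaving $C$ disconnected, let $\mathcal K(\zeta)$ be the space of inputs for which all narrow outputs vanish. Then
$$\dim\mathcal K(\zeta)\ge5m-\sum_j r_j,$$
and its projection on the inputs of $A_j$ has dimension at most $2m-r_j$. For these inputs, the open-loop solution also solves the closed-loop equations, so all signals at $C$ vanish.

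Let $\zeta\to1$ along a sequence on which the ranks are constant and $\mathcal K(\zeta)$ converges to a space $\mathcal K$. The dimension bounds persist. Lemma 5 and (D.2), applied to an agent at $C$, show that every group's inputs sum to zero on $\mathcal K$.

Thus $\mathcal K$ embeds in $(\mathbb R^m)^3$, with one factor for each of the first three groups. Choose $\dim\mathcal K$ coordinates that are independent on $\mathcal K$. Each is seen by two of the sites $A_j$, so
$$2\Big(5m-\sum_j r_j\Big)\le2\dim\mathcal K\le6m-\sum_j r_j .$$
This gives $4m\le\sum_j r_j\le3m+6$. No such algorithm exists for $m\ge7$.

## 6. Conclusion

A cut condition was shown to be necessary for linearly convergent stationary NE computation in smooth, strongly monotone RAGs. A coded algorithm attains it, with hard balance, in the cases of Corollary 1. On the remaining networks, the necessary and sufficient widths differ by at most $n_i-1$ on each link of $\mathcal G_i$, and the cut condition alone is not exact. For time-varying algorithms, the optimal number of rounds was determined within constant factors in the cases of Corollary 3. The exact width region for arbitrary groups, and the joint dependence on widths and condition number, remain open.

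## Appendix A. Two useful lemmas

A *branching rooted at $R$* is a set of arcs in which no arc enters $R$, exactly one arc enters each other vertex, and every vertex is reachable from $R$.

**Lemma 3** (Edmonds, 1973). *Let $R_1,\dots,R_d$ be nonempty vertex sets of a directed multigraph. Arc-disjoint branchings rooted at these sets exist if and only if every nonempty vertex set $S$ is entered by at least $|\{j:R_j\cap S=\emptyset\}|$ arcs.*

**Lemma 4** (Gromov, 2003; see also Klartag, 2017). *Let $1\le q\le m$. Every continuous map $\mathbb R^m\to\mathbb R^q$ has a fiber whose $\epsilon$-neighborhood, for every $\epsilon>0$, has standard Gaussian measure at least that of the centered $\epsilon$-ball in $\mathbb R^q$.*

Applying the Gaussian distribution function coordinatewise is a $1$-Lipschitz map that carries Gaussian measure to volume on $(0,1)^m$. For $0<\eta\le1$, the ball of radius $\eta\sqrt m$ in $\mathbb R^q$ contains $(-\eta,\eta)^q$, whose Gaussian measure is at least $(\eta/3)^q$. Hence every continuous map $(0,1)^m\to\mathbb R^q$ has a fiber $\mathcal Y$ with
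$$\mathrm{vol}\big(\mathcal Y+\mathbb B(0,\eta\sqrt m)\big)\ge(\eta/3)^q. \tag{A.1}$$
For $q=0$ this is trivial.

## Appendix B. Proof of Lemma 1

**Step 1: principal minors.** Fix a cut $S$, and let $\mathcal L_S$ be the principal submatrix of $\mathcal L$ belonging to the agents in $S$. We claim that $\det\mathcal L_S$ is a nonzero polynomial in the unprescribed entries of the code. The specialization to trees used below is familiar from rigidity theory (Whiteley, 1988).

Contract $\mathcal V\setminus S$ to a root. Lemma 3 gives $d$ channel-disjoint branchings from this root. Their union $\mathcal F$ has exactly $d$ channels entering each agent of $S$.

Regard the branchings as undirected spanning trees. If one tree contains two selected channels, another contains none. By symmetric base exchange (Brualdi, 1969), one of those channels can be swapped with a channel of the latter tree so that both remain spanning trees. Repeating this leaves at most one selected channel in each tree and does not change $\mathcal F$.

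Number the trees consistently with the prescribed unit vectors, and let $a_e$ be the $j$th unit vector throughout tree $j$. On the $d$ channels of $\mathcal F$ entering each agent, let the $b_e$ form a basis. Put $b_e=0$ outside $\mathcal F$.

Then $\mathcal L_S=\mathcal B\mathcal A$ with square factors. The matrix $\mathcal B$ is block diagonal, with the chosen bases as blocks. Up to permutations, $\mathcal A$ is the direct sum of the reduced incidence matrices of the $d$ trees. Both are invertible, which proves the claim.

We can therefore fix a code for which all $\mathcal L_S$ are invertible. Taking $|S|=n-1$ shows that $\ker\mathcal L$ is exactly the range of $\mathbf 1_n\otimes I_d$.

**Step 2: stability.** Replacing $b_e$ by $D_vb_e$ on the channels entering $v$ multiplies block row $v$ of $\mathcal L$ by $D_v$. If every $D_v$ is invertible, Step 1 remains valid. We choose these matrices by a block version of the argument of Fisher and Fuller (1958).

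Number the agents, and choose $D_1$ so that the first diagonal block is $I_d$. Suppose the leading submatrix $M$ for $j<n-1$ agents has all its eigenvalues in the open right half-plane. Write the next leading submatrix as
$$\begin{bmatrix}M&M_{12}\\ M_{21}&M_{22}\end{bmatrix}.$$
Its Schur complement $\Sigma=M_{22}-M_{21}M^{-1}M_{12}$ is invertible. Set $D_{j+1}=\epsilon\Sigma^{-1}$.

As $\epsilon\downarrow0$, $jd$ eigenvalues approach those of $M$. The characteristic determinant at $\epsilon z$ equals
$$\epsilon^d\det(M-\epsilon zI)\,\det\!\Big(\Sigma^{-1}\big(M_{22}-M_{21}(M-\epsilon zI)^{-1}M_{12}\big)-zI\Big).$$
The last factor tends locally uniformly to $(1-z)^d$. The other $d$ eigenvalues are therefore $\epsilon(1+o(1))$, and the induction continues for small $\epsilon$.

Finally, take $D_n=\epsilon I_d$ with $\epsilon>0$ small. By continuity, $(n-1)d$ eigenvalues of $\mathcal L$ lie in the open right half-plane. The $d$-dimensional kernel accounts for all the others, so zero is semisimple. After all $b_e$ are scaled by a small positive constant, (C2) holds, with $U\mathcal L=0$ and $U(\mathbf 1_n\otimes I_d)=I_d$.

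**Step 3: invertibility.** Suppose $\xi^{\mathrm T}U_v=0$. The remaining blocks of $\xi^{\mathrm T}U$ then form a left null vector of the invertible matrix $\mathcal L_{\mathcal V\setminus\{v\}}$. Thus $\xi^{\mathrm T}U=0$, and so $\xi=0$. ∎

## Appendix C. Proof of Theorem 1

**Existence of a code.** In case (a), apply Lemma 1 to $\mathcal T$ and put $K_v=U_v^{-1}E_i$.

In cases (b) and (c), reserve $d_i$ channels on each link of $\mathcal G_i$. Assign one of them to each coordinate of group $i$, consistently with (C1). The remaining widths $c'$ satisfy
$$c'(S)\ge\sum_{i:\ \mathcal V_i\cap S=\emptyset}d_i .$$
In case (c), this follows from (1). In case (b), it follows from (1) if $S$ is a union of groups. If $S$ splits group $j$, some link of $\mathcal G_j$ enters $S$, and its remaining width is at least $d-d_j$, which suffices.

By Lemma 3, each coordinate of group $i$ can be assigned its own branching rooted at $\mathcal V_i$. On an assigned channel, let $a_e$ be the corresponding unit vector and $b_e=a_e/n$. On other channels, put $a_e=b_e=0$.

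The matrix $I-\mathcal L$ now splits into $d$ stochastic matrices with positive diagonals. For a coordinate of group $i$, the only closed communicating class is $\mathcal V_i$. Hence (C2) holds, and $U_v$ is diagonal with positive entries on the coordinates of its own group. This gives (C3).

**Balance.** By (5b), $\boldsymbol x(k)=J\,\mathrm{col}(m_e(k))_{e\in\mathcal T}\in\Omega$.

**Convergence.** The map $F(y)=J^{\mathrm T}\mathbf P(Jy)=\sum_vE_ih_v(y)$ is strongly monotone and Lipschitz, with constants $\mu'$ and $\ell'$ uniform over $\Gamma$. Its zero $y^*$ satisfies $Jy^*=\boldsymbol x^*$.

Condition (C2) implies $U\mathcal L=0$ and $U(\mathbf 1_n\otimes I_d)=I_d$. Put $y=Us$. By (C3), $y(k+1)=y(k)+\sum_vE_i\nu_v(k)$, so
$$E_i^{\mathrm T}y(k)=\sum_{v\in\mathcal V_i}p_v(k).$$
Define
$$\tilde s=s-\mathbf 1_n\otimes y,\qquad z_v=p_v-E_i^{\mathrm T}y/n_i+h_v(y^*).$$
The $z_v$ sum to zero in each group, and (5c) becomes
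$$\nu_v=-\alpha\big(z_v+h_v(y)-h_v(y^*)\big)+\alpha\,O(\|\tilde s\|). \tag{C.1}$$
Summing gives $y^+=y-\alpha F(y)+\alpha\,O(\|\tilde s\|)$, where the superscript denotes the next round. Moreover,
$$z_v^+=z_v+\nu_v-\frac1{n_i}\sum_{u\in\mathcal V_i}\nu_u,\qquad \tilde s^+=\bar W\tilde s+O(\|\nu\|),$$
where $\bar W=I-\mathcal L-(\mathbf 1_n\otimes I_d)U$. By (C2), $\bar W^k\to0$. Choose a norm $\|\cdot\|_*$ in which $\bar W$ has induced norm $\varrho<1$.

Let $Y=\|y-y^*\|$, $Z=\|z\|$ and $D=\|\tilde s\|_*$. For $\alpha\le\min\{1,\mu'/\ell'^2\}$,
$$\begin{aligned}
Y^+&\le(1-\alpha\mu'/2)Y+\alpha C_1D,\\
Z^+&\le(1-\alpha)Z+\alpha C_1(Y+D),\\
D^+&\le\varrho D+\alpha C_1(Y+Z+D),
\end{aligned}$$
where $C_1$ is independent of $\alpha$ and of the game.

Put $\kappa_1=\mu'/(8C_1)$, $\kappa_2=\min\{\mu'/8,\kappa_1/2\}/C_1$ and $V=Y+\kappa_1Z+\kappa_2D$. If also $\alpha C_1(1+\kappa_1+\kappa_2)\le\kappa_2(1-\varrho)/2$, then
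$$V^+\le\max\Big\{1-\frac{\alpha\mu'}4,\ 1-\frac\alpha2,\ \frac{1+\varrho}2\Big\}V.$$
Strong monotonicity and Lipschitz continuity give $V(0)=O(\sum_v\|g_v(0)\|)$. By (5), condition (C1) and equation (C.1), the left side of (3) is $O(V(k))$. ∎

## Appendix D. Proof of Theorem 2

**Reduction to linear algorithms.** If a game with gradients $g_v$ belongs to $\Gamma$, so does the game with gradients $\eta g_v(\cdot/\eta)$, for any $\eta>0$. Its NE is $\eta\boldsymbol x^*$.

Run the algorithm on this scaled game and divide all signals by $\eta$. By induction over the operations, these signals converge as $\eta\to0$. Their limits are the signals generated on the original game when each map of the algorithm is replaced by its derivative at zero. Inequality (3) passes to the limit. We may therefore assume that all maps of the algorithm are linear.

For $t\in(\mu,\ell)$, consider the quadratic games
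$$g_v(\boldsymbol x)=t\boldsymbol x_i/n_i+\theta_v. \tag{D.1}$$
Their NE is $X\theta/t$, where $X\theta=-\Pi\,\mathrm{col}\big(\sum_{v\in\mathcal V_i}\theta_v\big)_{i=1}^N$.

The $j$th query point of agent $v$ in round $k$ has the form $\Phi_{vj}(k,t)\theta$, with $\Phi_{vj}(k,t)$ polynomial in $t$. By (3), the state converges, so $\Phi_{vj}(\infty,t)=\lim_k\Phi_{vj}(k,t)$ exists. The next lemma says that every agent must eventually query the entire equilibrium profile.

**Lemma 5.** *There is $t\in(\mu,\ell)$ such that, for every $v$, some $j$ satisfies $\Phi_{vj}(\infty,t)=X/t$.*

**Proof.** The polynomial $t\Phi_{vj}(k,t)-X$ is nonzero at $t=0$. Avoiding countably many values, choose $t$ with $\Phi_{vj}(k,t)\ne X/t$ for all $v$, $j$ and finite $k$.

Suppose the assertion fails for $v$. Outside a countable union of proper subspaces, choose $\theta$ for which no query point of $v$, and none of their $r$ limits, equals $\boldsymbol x^*$. Then $v$ never queries some ball around $\boldsymbol x^*$.

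Add to $f_v$ a smooth function supported in that ball, whose $\boldsymbol x_i$-gradient at $\boldsymbol x^*$ is nonzero and orthogonal to $\mathbf 1_{n_i}$. For a sufficiently small multiple of this function, the game stays in $\Gamma$. The execution is unchanged, but its limit is no longer the NE. This contradicts (3). ∎

**Proof of (a).** Fix this $t$, a cut $S$, an agent $v\in S$, and the query $\Phi=\Phi_{vj}$ supplied by Lemma 5. Abel's limit theorem gives
$$\frac Xt=\lim_{\zeta\uparrow1}(1-\zeta)\hat\Phi(\zeta),\qquad \hat\Phi(\zeta)=\sum_{k\ge0}\Phi(k,t)\zeta^k. \tag{D.2}$$

Restrict $\theta$ to vanish on $S$. On this subspace, $X$ has rank $\delta(S)$. The agents in $S$ now form a linear time-invariant system with zero initial state, whose only inputs are the $c(S)$ signals entering $S$.

For small $\zeta$, the restriction of $\hat\Phi(\zeta)$ therefore factors through a space of dimension $c(S)$. Its minors of larger size vanish near zero, and by analyticity they vanish for all $|\zeta|<1$. By (D.2), $\delta(S)\le c(S)$.

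**Proof of (b).** Write the query point of $v$ as $Q_vw_v$. For the games (D.1), the state obeys $w^+=Aw+B\theta$. The matrix $B$ is block diagonal because messages depend only on states.

Write the limit state as $M\theta$. By Lemma 5, $Q_v(M\theta)_v=X\theta/t$ for all $v$. Each $\Pi Q_v$ therefore maps onto $\Omega$. Consequently, the subspace on which all vectors $\Pi Q_vw_v$ agree has codimension $(n-1)d$, and it contains the range of $M$.

If $M\theta=0$, the limiting state equation gives $B\theta=0$. Let $\theta'$ retain only one block $\theta_v$ of $\theta$. Then $B\theta'=0$, so its trajectory is zero and $X\theta'=0$. Thus every $\theta_v$ is a multiple of $\mathbf 1_{n_i}$.

It follows that $\operatorname{rank}M\ge\sum_i n_id_i$. Adding the codimension proves (b). ∎

## Appendix E. Proof of Theorem 3

For (a), all agents output components of the same point of $\Omega$. Strong monotonicity and Lipschitz continuity show that each update multiplies the squared error by at most $1-\mu^2/\ell^2$.

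For (b), we construct the costs during the execution, following the resisting-oracle method of Nemirovsky and Yudin (1983). Lemma 4 replaces the counting of messages.

**Step 1: a bottleneck.** Choose $v$ and $u_1,\dots,u_N$ whose routing needs $\tau$ rounds. Put $T=\lfloor(\tau-1)/2\rfloor$.

Form the time-expanded network with nodes $(u,j)$, $0\le j\le T$. Each link $(u,u')$ gives arcs $(u,j)\to(u',j+1)$ of capacity $c_{uu'}$. Storage arcs $(u,j)\to(u,j+1)$ have infinite capacity.

Supplies $d_i/2$ at the nodes $(u_i,0)$ cannot all be sent to $(v,T)$. Otherwise, repeating that flow and using flow integrality would give a routing in $2T<\tau$ rounds.

By the max-flow min-cut theorem, there is a node set $\mathcal A$, not containing $(v,T)$, whose outgoing capacity $q$ satisfies
$$q<m/2,\qquad\text{where}\quad m=\sum_{i\in\mathcal I}d_i,\quad \mathcal I=\{i:(u_i,0)\in\mathcal A\}.$$
In particular, $\mathcal I\neq\emptyset$. No storage arc leaves $\mathcal A$. Hence $\mathcal A$ contains every time copy of each $u_i$ with $i\in\mathcal I$, and no copy of $v$. Call these $u_i$ and $v$ the *active* agents.

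**Step 2: moving the equilibrium.** Put $t=2\mu$. Give group $i$ the cost $t\|\boldsymbol x_i\|^2/2$. Divide it equally among the active members of the group, or among all members if none is active. A group has at most two active members, so each active cost has curvature at least $\mu$ in $\boldsymbol x_i$.

Call a ball $\mathbb B(\hat{\boldsymbol x},\rho)$ with $\hat{\boldsymbol x}\in\Omega$ *regular* if all earlier cost modifications are affine on it and $\mathbf P(\boldsymbol x)=t(\boldsymbol x-\hat{\boldsymbol x})$ there.

Let $\chi$ be a smooth radial cutoff, supported in this ball and equal to $1$ on the ball of half the radius. It can be chosen with $\|\nabla\chi\|\le C_0/\rho$ and $\|\nabla^2\chi\|\le C_0/\rho^2$, where $C_0$ is absolute. Put $\kappa=\min\{1/4,1/(6C_0)\}$.

Let $\boldsymbol z\in\Omega$ have $\|\boldsymbol z\|\le\kappa\rho$ and be supported on groups with an active member. A *shift by $\boldsymbol z$* adds
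$$-t\,\chi(\boldsymbol x)\,\boldsymbol z_i^{\mathrm T}(\boldsymbol x_i-\hat{\boldsymbol x}_i)$$
to the cost of one active agent in each such group. The resulting change in block $i$ of $\mathbf P$ has derivative
$$-t\Big((\nabla\chi^{\mathrm T}\xi)\boldsymbol z_i+(\boldsymbol z_i^{\mathrm T}\xi_i)\nabla_i\chi+\boldsymbol z_i^{\mathrm T}(\boldsymbol x_i-\hat{\boldsymbol x}_i)(\nabla^2\chi\,\xi)_i\Big)$$
in direction $\xi$. The stacked vector has norm at most $3tC_0\kappa\|\xi\|\le\mu\|\xi\|$.

Earlier modifications have zero Hessian on the support of this one. Hence the active costs remain convex in $\boldsymbol x_i$, the Jacobian of $\mathbf P$ stays within $\mu$ of $2\mu I$, and each $g_u$ is $3\mu$-Lipschitz. The game remains in $\Gamma$. Its new NE is $\hat{\boldsymbol x}+\boldsymbol z$, and every ball of radius at most $\rho/4$ about this point is regular.

**Step 3: one phase.** A phase consists of $T+1\ge\tau/2$ rounds. Routing one scalar at a time shows $\tau\le n^2$. Thus at most $Q=rn^3$ queries occur in a phase. Put
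$$\eta=\frac1{300}\,Q^{-2/\min_i d_i}.$$
Suppose that, at the start of a phase, $\mathbb B(\hat{\boldsymbol x},\rho)$ is regular and contains no earlier query of an active agent. We construct such a ball of radius $(\eta\kappa)^2\rho$ for the end of the phase.

First apply a shift through the agents $u_i$, $i\in\mathcal I$. Let $\boldsymbol z$ range over a centered open cube of side $\kappa\rho/\sqrt m$ in the $m$-dimensional subspace of $\Omega$ belonging to these groups. This does not alter earlier rounds.

Identify $(u,j)$ with the information of agent $u$ after its evaluations in round $j$ of the phase. The $q$ reals on the arcs leaving $\mathcal A$ depend continuously on $\boldsymbol z$. By induction on $j$, they determine the information at every node outside $\mathcal A$, since the costs at those nodes do not depend on $\boldsymbol z$. In particular, they determine all queries of $v$ during the phase.

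Rescale the cube to $(0,1)^m$, and take the fiber $\mathcal Y$ in (A.1). The queries of $v$ are the same throughout $\mathcal Y$. Suppose that, for every $\boldsymbol z$ in this fiber, one of them lies within $\eta\kappa\rho$ of $\hat{\boldsymbol x}+\boldsymbol z$. After projection and rescaling, $\mathcal Y$ is covered by $Q$ balls of radius $\eta\sqrt m$.

A ball of radius $2\eta\sqrt m$ in $\mathbb R^m$ has volume at most $(2\eta\sqrt{2\pi\mathrm e})^m\le(9\eta)^m$. Hence (A.1) gives
$$(\eta/3)^{m/2}\le Q(9\eta)^m,$$
that is, $\eta\ge Q^{-2/m}/243$. This contradicts the choice of $\eta$.

We can therefore fix $\boldsymbol z$ so that $v$ has never queried the regular ball $\mathbb B(\hat{\boldsymbol x}+\boldsymbol z,\rho')$, where $\rho'=\eta\kappa\rho$.

The agents $u_i$ may have queried this ball. Apply a second shift $\boldsymbol z'$ inside it, this time through $v$. The execution so far is unchanged. The vector $\boldsymbol z'$ ranges over a ball of radius $\kappa\rho'$ whose dimension $d_i$ is that of the group of $v$.

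Since $Q\eta^{d_i}<1$, a volume comparison gives $\boldsymbol z'$ for which $\hat{\boldsymbol x}+\boldsymbol z+\boldsymbol z'$ is at distance at least $\eta\kappa\rho'$ from every query of the phase. The ball of that radius about this point has the required properties.

**Step 4: conclusion.** Start from $\mathbb B(0,1)$. Rounds $0,\dots,k$ are covered by $j\le1+2k/\tau$ phases. They leave a regular ball of radius $\rho=(\eta\kappa)^{2j}$ that no active agent has queried.

Apply through $v$ either of two opposite shifts of length $\kappa\rho$. The two games produce the same $\boldsymbol x(k)$. Their equilibria lie in the unit ball and are $2\kappa\rho$ apart. In one of them, the error is therefore at least $\kappa(\eta\kappa)^{2j}$. Since $\log(1/(\eta\kappa))=O(\Lambda)$ with an absolute constant, (b) follows. ∎
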